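\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title[A $4/3$ law for sign-changing discount factors]{The largest sustainable fee under a sign-changing discount factor: a $4/3$ law at small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\begin{abstract}
We consider the infinite horizon control of a reflected diffusion, with viscosity $\nu$, a quadratic cost of control and a smooth discount factor $r$ which takes both signs. We ask how large a constant fee can be subtracted from the running cost before the value, taken over stabilizing feedbacks, becomes $-\infty$. If $r$ vanishes non-degenerately and away from the boundary, the threshold is equivalent to $\gamma\,\nu^{4/3}\min_{\{r=0\}}|\nabla r|^{2/3}$ as $\nu\to0$, where $\gamma$ is a universal constant. If the zero set is allowed to meet the boundary transversally, the exponent is the same and the constant also depends on the contact angles.
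\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the range of running costs for which a control problem with a sign-changing discount factor has a finite value. Bertucci, Lasry and Lions showed in \cite{bll2} that this range contains some negative costs. We determine where it ends when the noise is small, and which part of the state space is responsible.

Let $\cO\subset\R^d$ be a smooth bounded connected domain with outer normal $\eta$, and let $\nu>0$. The state follows
\[
dX_t=a(X_t)\,dt+\sqrt{2\nu}\,dB_t,\qquad X_0=x,
\]
and is reflected on $\partial\cO$. Given $r,g\in C^\infty(\bar\cO)$, the cost of the feedback $a$ is
\[
w_a(x):=\mathbb E\left[\int_0^\infty e^{-\int_0^tr(X_s)ds}\Big(\frac12|a(X_t)|^2+g(X_t)\Big)dt\right].
\]
The function $r$ takes both signs. Following \cite{bll2}, we use the set $\mathcal A_\nu$ of smooth feedbacks for which the first Neumann eigenvalue $\lambda_1(L_a)$ of $L_a:=-\nu\Delta-a\cdot\nabla+r$ is positive. The value is $V_\nu[g]:=\inf_{a\in\mathcal A_\nu}w_a$, and the Hamilton-Jacobi-Bellman equation reads
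\begin{equation}\label{eq:HJB}
\begin{cases}
F_\nu[u]:=-\nu\Delta u+\frac12|\nabla u|^2+ru=g&\text{in }\cO,\\
\partial_\eta u=0&\text{on }\partial\cO.
\end{cases}
\end{equation}

Suppose that $\lambda_1:=\lambda_1(-\nu\Delta+r)<0$, and let $v_1>0$ be an associated eigenfunction. Theorems 2 and 3 of \cite{bll2}, rescaled from $\nu=1$, state that $V_\nu[g]$ solves \eqref{eq:HJB} as soon as $g\ge-\underline c_\nu$, where
\begin{equation}\label{eq:cbll}
\underline c_\nu:=\sup_{t>0}\ \min_{\bar\cO}\Big\{t|\lambda_1|v_1-\frac{t^2}2|\nabla v_1|^2\Big\}>0.
\end{equation}
This is a sufficient condition. The quantity studied here is the true threshold
\[
c_\nu:=\sup\{c\in\R:\ \eqref{eq:HJB}\text{ has a solution for }g\equiv-c\}.
\]
Let $\Gamma:=\{x\in\bar\cO:r(x)=0\}$, and let $\nabla_T$ denote the tangential gradient on $\partial\cO$. We work under the generic assumption
\begin{equation}\label{H}\tag{H}
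\nabla r\ne0\ \text{ on }\Gamma,\qquad \nabla_Tr\neq0\ \text{ on }\Gamma\cap\partial\cO.
\end{equation}
For $d=1$, the second condition means that $\Gamma\subset\cO$. Our contributions, all under \eqref{H}, are the following.

i) If $\Gamma\subset\cO$, then
\begin{equation}\label{eq:law}
c_\nu\sim\gamma\,\nu^{4/3}\min_\Gamma|\nabla r|^{2/3}\qquad\text{as }\nu\to0
\end{equation}
(Theorem \ref{thm:law}). In every dimension, $\gamma$ is the supremum of the numbers $c$ for which $-v''+\frac12v'^2+tv\le-c$ has a solution on the whole line. We have no closed form for it, but $0.59<\gamma<0.95$. By contrast, $\underline c_\nu\le Ce^{-k/\sqrt\nu}$ for some $C,k>0$.

ii) If $\Gamma$ meets $\partial\cO$, then $\nu^{-4/3}c_\nu$ still has a positive limit, which we identify by means of a problem in a half-plane. It can be strictly smaller than the constant in \eqref{eq:law}.

iii) The threshold is local. For $g=-\nu^{4/3}h$ with $h$ smooth, we compare $h$ with a function $\Lambda$ defined on $\Gamma$ (Theorem \ref{thm:local}). If $h>\Lambda$ at a single point of $\Gamma$, the value is identically $-\infty$ for small $\nu$. If $\sup_\Gamma(h-\Lambda)<0$, the value converges to an explicit non-zero function which does not depend on $h$. The borderline case is not treated.

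We first relate the value to subsolutions for fixed $\nu$. We then study linear discount factors in the whole space and in a half-space, and finally glue these models together. The main difficulty is that subsolutions of the models may grow cubically, which is exactly the rate at which an ordinary cut-off ceases to produce small errors.

For first order equations on a closed manifold with a sign-changing discount, the existence of a critical value is due to Jin, Yan and Zhao \cite{jyz} and to Ni and Wang \cite{nw}; see also \cite{jyz2}. For the Hamiltonian $\frac12|p|^2$ that value is $0$, whatever $r$ is. Thus \eqref{eq:law} can be read as an exact vanishing viscosity rate for a critical value. Solvability and multiplicity for related non-coercive second order equations, at fixed viscosity, are studied in \cite{js,ps}. We know of no earlier asymptotic result on $c_\nu$. The form of our answer has a linear precedent in the lowest eigenvalue of a magnetic Laplacian whose field vanishes along a curve, see Montgomery \cite{m} and Pan and Kwek \cite{pk}, where a whole-plane and a half-plane model also compete. Blowing up at the zero set of an indefinite weight goes back to \cite{bcn}, and mollifying subsolutions of convex equations is a classical device, see for instance \cite{k}.

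\medskip
\textbf{Modelling comment and economic interpretation:}\\
In \cite{bll1,bll2}, $u$ is the price of a reserve of value, and $-g$ is a fee paid to maintain it. At small noise, a fee which stays a fixed proportion below $c_\nu$ has a vanishing effect on the maximal stationary price, which is of order one. A fee above $c_\nu$ leaves no stationary price at all. The exponent can be guessed from the control problem. Holding the state within a distance $\ell$ of $\Gamma$ costs about $\nu^2/\ell^2$ per unit of time. Carrying mass from the side where it grows to the side where it decays requires a drift of size $|\nabla r|\ell^2$, which costs $|\nabla r|^2\ell^4$. If the fee exceeds the minimum over $\ell$ of the sum, the controller can collect the difference forever without being discounted.

\medskip
Throughout the paper, $r$ takes both signs and $\nu\le1$ is small enough for $\lambda_1(-\nu\Delta+r)<0$ to hold. Assumption \eqref{H} is only used in Section \ref{sec:general}.

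\section{The case of a fixed viscosity}

The two lemmas of this section are preliminaries, proved by standard methods. A \emph{subsolution} of \eqref{eq:HJB} is a function $v\in C^2(\bar\cO)$ such that $F_\nu[v]\le g$ and $\partial_\eta v\le0$. The map $F_\nu$ is convex, and
\begin{equation}\label{eq:id}
L_av=F_\nu[v]+\tfrac12|a|^2-\tfrac12|a+\nabla v|^2 .
\end{equation}
We use two classical facts. If $a\in\mathcal A_\nu$, then $L_az\ge0$ and $\partial_\eta z\ge0$ imply $z\ge0$, and $w_a$ is the solution of $L_aw_a=\frac12|a|^2+g$, $\partial_\eta w_a=0$. Conversely, if some $z\ge0$ satisfies $L_az>0$ and $\partial_\eta z\ge0$, then $a\in\mathcal A_\nu$.

By \cite[Theorem 2]{bll1}, equation \eqref{eq:HJB} with $g\equiv1$ has a smooth positive solution $u$. Then $-\nabla u\in\mathcal A_\nu$ by \eqref{eq:id}, so $\mathcal A_\nu$ is not empty.

\begin{lemma}\label{lem:grad}
If $u$ solves \eqref{eq:HJB}, then $\|u\|_{C^1}$ is bounded in terms of $\cO$ and of upper bounds for $\|r\|_\infty$, $\|g\|_\infty$ and $\min|u|$, uniformly in $\nu\le1$.
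\end{lemma}

\begin{proof}
Let $f=g-ru$. The positive function $\phi=e^{-u/2\nu}$ satisfies $2\nu^2\Delta\phi=f\phi$ and $\partial_\eta\phi=0$. Rescale balls of radius $\ell=\ell_0\nu/(\nu+\|f\|_\infty^{1/2})$ to unit size, where $\ell_0=\ell_0(\cO)$ is small. Near $\partial\cO$, use normal coordinates and an even reflection. The rescaled equations have uniformly Lipschitz leading coefficients and bounded potentials. Harnack's inequality and the interior gradient estimate give $|\nabla\phi|\le C\phi/\ell$, that is
\[
\|\nabla u\|_\infty\le C\big(\nu+\|g-ru\|_\infty^{1/2}\big).
\]
We conclude with $\|u\|_\infty\le\min|u|+C\|\nabla u\|_\infty$.
\end{proof}

\begin{lemma}\label{lem:value}
If \eqref{eq:HJB} has a subsolution, then $V_\nu[g]$ is a smooth solution and lies above every subsolution. Otherwise $V_\nu[g]\equiv-\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:id}, each $w_a$ with $a\in\mathcal A_\nu$ is a supersolution and lies above every subsolution. It therefore suffices to assume that $V_\nu[g](x_0)>-\infty$ for some $x_0$, and to prove that $V_\nu[g]$ is a smooth solution.

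Let $k_*$ be the infimum of the $k\ge0$ for which there is a subsolution for the cost $g+k$. For $k>k_*$, there is a strict subsolution $v_k$ for this cost, and a supersolution above it. The change of unknown $\phi=e^{-u/2\nu}$ makes the equation semilinear, so the method of ordered sub- and supersolutions \cite{a} provides a smooth solution $u_k\ge v_k$. With $a_k=-\nabla u_k$, identity \eqref{eq:id} gives $L_{a_k}(u_k-v_k)>0$. Hence $a_k\in\mathcal A_\nu$ and $u_k=V_\nu[g+k]$. In particular, $u_k$ is non-decreasing in $k$ and $u_k\ge V_\nu[g]$. By Lemma \ref{lem:grad} and elliptic regularity, $u_k$ converges smoothly, as $k\downarrow k_*$, to a solution $u_*$ for the cost $g+k_*$.

Suppose that $k_*>0$. Let $z_k$ solve $L_{a_k}z_k=1$, $\partial_\eta z_k=0$. For the cost $g$ we have $w_{a_k}=u_k-kz_k$, so $z_k(x_0)$ is bounded from above as $k\downarrow k_*$. On the other hand, $z_k\ge\psi_k/\lambda_1(L_{a_k})$, where $\psi_k$ is the first eigenfunction with maximum $1$. The $\psi_k$ converge to the positive first eigenfunction of $L_{a_*}$, where $a_*=-\nabla u_*$. Thus $\lambda_1(L_{a_*})>0$, and we can solve $L_{a_*}z=1$, $\partial_\eta z=0$. Then
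\[
F_\nu[u_*-tz]=g+k_*-t+\tfrac12t^2|\nabla z|^2,
\]
which contradicts the definition of $k_*$ for small $t>0$. So $k_*=0$, and $u_*\le V_\nu[g]\le\lim u_k=u_*$.
\end{proof}

In particular, $V_\nu[-c]$ solves \eqref{eq:HJB} for all $c<c_\nu$, and it is identically $-\infty$ for $c>c_\nu$.

\section{The case of a linear discount factor}

We call \emph{model} a pair $(\Omega,\rho)$ of one of the two following types, where $p_1>0$:
\[
\Omega=\R^n,\quad \rho(y)=p_1y_1;\qquad\text{or}\qquad n\ge2,\quad\Omega=\R^n_+:=\{y_n>0\},\quad\rho(y)=p_1y_1+p_ny_n .
\]
Set $G[v]:=-\Delta v+\frac12|\nabla v|^2+\rho v$. A function $v$ which belongs to $H^1(\Omega\cap B_R)$ for all $R$ is a \emph{subsolution of level $c$} if
\begin{equation}\label{eq:weak}
\int_\Omega\nabla v\cdot\nabla\varphi+\Big(\frac12|\nabla v|^2+\rho v+c\Big)\varphi\le0
\end{equation}
for all Lipschitz $\varphi\ge0$ with compact support in $\R^n$. For smooth $v$, this means $G[v]\le-c$ in $\Omega$ and $\partial_\eta v\le0$ on $\partial\Omega$. The function $0$ has level $0$. We denote by $c(\Omega,\rho)$ the supremum of the levels, and we define
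\[
\gamma:=c(\R,y_1),\qquad \gamma_\partial(\tau):=c\big(\R^2_+,\sqrt{1-\tau^2}\,y_1+\tau y_2\big)\quad\text{for }|\tau|<1.
\]

Our basic test function is
\[
m(y)=\prod_{i}\cos^2(\pi y_i/2)\,\mathbf 1_{|y_i|\le1},\qquad m_s(y)=s^{-n}m(y/s).
\]
It is an even probability density of class $C^{1,1}$, and $|\nabla m|^2\le Cm$. Since $-\log m$ is uniformly convex on the open cube, the Brascamp-Lieb inequality \cite{bl} gives
\begin{equation}\label{eq:poincare}
\int\Big(v-\int vm_s\Big)^2m_s\le Cs^2\int|\nabla v|^2m_s .
\end{equation}
By even reflection, the same inequality holds on $\R^n_+$ for the density $2m_s$.

We first reduce all models to the two constants above.

\begin{lemma}\label{lem:reduction}
We have $c(\R^n,\rho)=\gamma|\nabla\rho|^{2/3}$ and $c(\R^n_+,\rho)=\gamma_\partial(p_n/|\nabla\rho|)\,|\nabla\rho|^{2/3}$.
\end{lemma}

\begin{proof}
If $v$ has level $c$ for $\rho$, then $v(\lambda\,\cdot)$ has level $\lambda^2c$ for $\lambda^3\rho$. It remains to remove the variables $y'=(y_2,\dots,y_n)$ in the first case, and $y'=(y_2,\dots,y_{n-1})$ in the second. A subsolution in fewer variables extends trivially. Conversely, let $v$ have level $c$. In \eqref{eq:weak}, take the product of $m_R(y')$ with a test function of the other variables. We have
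\[
\int\nabla'v\cdot\nabla'm_R+\tfrac12|\nabla'v|^2m_R\,dy'\ge-\frac12\int_{\{m_R>0\}}\frac{|\nabla'm_R|^2}{m_R}dy'\ge-\frac C{R^2}.
\]
By Jensen's inequality, $\int vm_R\,dy'$ has level $c-CR^{-2}$. Let $R\to\infty$.
\end{proof}

The next lemma requires no normalization of the subsolutions, because the change of sign of $\rho$ bounds them from both sides.

\begin{lemma}\label{lem:compact}
Let $(\Omega,\rho)$ be a model and $R_j\to\infty$. Let $A_j$ be symmetric matrix fields and $\rho_j,c_j$ functions, converging locally uniformly in $\bar\Omega$ to $\mathrm{Id}$, $\rho$ and a constant $c$. Assume that $v_j\in H^1(\Omega\cap B_{R_j})$ satisfies
\[
\int_\Omega A_j\nabla v_j\cdot\nabla\varphi+\Big(\frac12A_j\nabla v_j\cdot\nabla v_j+\rho_jv_j+c_j\Big)\varphi\le0
\]
for all Lipschitz $\varphi\ge0$ supported in $B_{R_j}$. Then the model has a subsolution of level $c$.
\end{lemma}

\begin{proof}
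Fix $R$. Since $\rho$ takes both signs in $\Omega\cap(-R,R)^n$, there are smooth positive functions $q_\pm$ on $\R^n$ such that $\varphi_\pm=q_\pm m_R$ satisfy $\pm\int_\Omega\rho\varphi_\pm>0$. Let $\bar v_j$ be the mean of $v_j$ on $\Omega$ for the weight $m_R$, and $E_j=\int_\Omega|\nabla v_j|^2m_R$. We have $|\nabla\varphi_\pm|^2\le Cm_R$. Using \eqref{eq:poincare} to replace $v_j$ by $\bar v_j$ in the zero order term, we get for large $j$
\[
C^{-1}E_j+\bar v_j\int_\Omega\rho_j\varphi_\pm\le C\big(1+\sqrt{E_j}\big),
\]
with $C$ independent of $j$. Choosing the sign to be that of $\bar v_j$, we find that $E_j+|\bar v_j|$ is bounded. Hence $(v_j)$ is bounded in $H^1(\Omega\cap B_{R/2})$ for every $R$. A subsequence converges weakly in all these spaces, and the limit satisfies \eqref{eq:weak} by lower semicontinuity.
\end{proof}

We come to the main step: any subsolution can be traded for a bounded regular function, at the price of a small quartic error. We write $\jp t=(1+t^2)^{1/2}$.

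\begin{lemma}\label{lem:regular}
For all $K\ge1$ and $\delta>0$, there is $M=M(n,K,\delta)\geq1$ with the following property. Consider a model with $p_1\ge1/K$ and $|\nabla\rho|\le K$, which has a subsolution $v$ of level $c\in[0,K]$. Then there is $Z\in C^2(\bar\Omega)$ such that
\[
\|Z\|_{C^2}\le M,\qquad G[Z]\le-c+\delta\jp\rho^4\ \text{ in }\Omega,\qquad\partial_\eta Z=0\ \text{ on }\partial\Omega .
\]
Moreover, $\|v\|_{H^1(\Omega\cap B_R)}$ grows at most polynomially in $R$.
\end{lemma}

\begin{proof}
In the half-space case, extend $v$ and $\rho$ evenly in $y_n$. Then \eqref{eq:weak} holds on $\R^n$. Below, $C$ depends only on $n$ and $K$. For $0<s\le1$, set
\[
v^s=v*m_s,\qquad\rho^s=\rho*m_s,\qquad E^s=|\nabla v|^2*m_s .
\]
The function $v^s$ is $C^2$, and $|\rho^s-\rho|\le Cs$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:cs}
|\nabla v^s|\le\sqrt{E^s},\qquad s|D^2v^s|+|\partial_sv^s|\le C\sqrt{E^s}.
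\end{equation}
The difference $(\rho v)*m_s-\rho^sv^s$ is a covariance, so it is bounded by $Cs^2\sqrt{E^s}$ thanks to \eqref{eq:poincare}. Testing \eqref{eq:weak} with translates of $m_s$ therefore gives
\begin{equation}\label{eq:moll}
-\Delta v^s+\tfrac12E^s+\rho^sv^s\le-c+Cs^2\sqrt{E^s}.
\end{equation}
From \eqref{eq:cs}, Young's inequality and $c\geq0$, we deduce
\begin{equation}\label{eq:first}
\tfrac14E^s+\rho^sv^s\le Cs^{-2}.
\end{equation}

\emph{Growth.} On a line parallel to the $y_1$-axis, $t=\rho^s$ is an affine coordinate, with slope $p_1$. Write $v^s=f(t)$ on this line and set $T=s^{-1/2}$. By \eqref{eq:first}, $f(T)\le CT^3$ and $f(-T)\ge-CT^3$. By continuity, $|f|\le CT^3$ at some point of $[-T,T]$. By \eqref{eq:cs} and \eqref{eq:first},
\[
f'^2\le C(T^4+|t||f|)\le C(T+|t|)(T^3+|f|).
\]
So the derivative of $(T^3+|f|)^{1/2}$ is bounded by $C(T+|t|)^{1/2}$, and $|f|\le C(T+|t|)^3$. Taking $s=1$ in this bound, and inserting it for general $s$ in \eqref{eq:first}, we obtain on $\R^n$
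\begin{equation}\label{eq:growth}
|v^1|\le C\jp\rho^3,\qquad E^s\le C(s^{-2}+\rho^4).
\end{equation}
With \eqref{eq:poincare} for $s=1$, this proves the last assertion of the lemma. Integrating the bound on $\partial_sv^s$ between $s$ and $1$, we also get
\[
|v^s|\le C\big(\jp\rho^3+|\log s|\big).
\]

\emph{Regularization.} Let $Y=(1-s)v^s$. By \eqref{eq:cs} and \eqref{eq:moll},
\[
G[Y]\le(1-s)\Big(-c+Cs^2\sqrt{E^s}-\frac s2E^s+Cs|v^s|\Big)\le-c+Cs(1+|\log s|)\jp\rho^3 .
\]
Fix $s=s(n,K,\delta)$ so that $G[Y]\le-c+\frac\delta2\jp\rho^4$. With constants $C_\delta$ which now also depend on $\delta$,
\[
|Y|\le C_\delta\jp\rho^3,\qquad|\nabla Y|+|D^2Y|\le C_\delta\jp\rho^2 .
\]

\emph{Logarithmic cut-off.} Take $\chi:\R\to[0,1]$ smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $N\ge1$, let $\zeta=\chi(N^{-1}\log\jp{\rho*m})$ and $Z=\zeta Y$. The first and second derivatives of $\rho*m$ are bounded, so
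\[
|\nabla\zeta|+|D^2\zeta|\le\frac C{N\jp\rho},\qquad 1-\zeta\le Ce^{-4N}\jp\rho^4 .
\]
Since $\zeta^2\le\zeta$,
\begin{align*}
G[Z]&\le\zeta G[Y]-2\nabla\zeta\cdot\nabla Y-Y\Delta\zeta+\zeta Y\nabla\zeta\cdot\nabla Y+\tfrac12Y^2|\nabla\zeta|^2\\
&\le-c+\Big(\frac\delta2+Ce^{-4N}+\frac{C_\delta}N\Big)\jp\rho^4 .
\end{align*}
We choose $N=N(n,K,\delta)$ large. The function $Z$ vanishes for $\jp\rho\ge Ce^{2N}$, which gives the $C^2$ bound. In the half-space case $Z$ is even in $y_n$, which gives the boundary condition.
\end{proof}

We can now estimate the constants.

\begin{lemma}\label{lem:constants}
We have $3\cdot2^{-7/3}\le\gamma\le3\cdot2^{-5/3}$. The function $\gamma_\partial$ has a positive lower bound on each compact subset of $(-1,1)$. Furthermore, $\gamma_\partial(0)=\gamma$,
\[
3\cdot2^{-7/3}\le\gamma_\partial(\tau)\le\gamma\quad\text{for }\tau<0,\qquad \gamma_\partial(\tau)\le(1-\tau^2)^{1/3}\gamma\quad\text{for }\tau>0 .
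\]
\end{lemma}

\begin{proof}
Write $\sigma=\sqrt{1-\tau^2}$.

\emph{Upper bounds.} Let $v$ have level $c\ge0$. By the polynomial growth in Lemma \ref{lem:regular}, inequality \eqref{eq:weak} extends to test functions which decay exponentially together with their gradient. On the line, let $\varphi$ be the centered Gaussian density of variance $s$. Then $\varphi'=-t\varphi/s$ and $\int tv\varphi=s\int v'\varphi$, so
\[
c\le-\int\Big(\Big(s-\frac ts\Big)v'+\frac12v'^2\Big)\varphi\le\frac12\int\Big(s-\frac ts\Big)^2\varphi=\frac12\Big(s^2+\frac1s\Big).
\]
The choice $s=2^{-1/3}$ gives $\gamma\le3\cdot2^{-5/3}$.

In the half-plane, apply Lemma \ref{lem:compact} to the translates $v(\cdot+j(-\tau,\sigma))$, after a rotation. We get a subsolution of level $c$ in the whole plane, so $\gamma_\partial(\tau)\le\gamma$ by Lemma \ref{lem:reduction}. For $\tau=0$, equality follows by using functions of $y_1$.

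If $\tau>0$, let $\psi>0$ be the first Neumann eigenfunction of $-\partial_2^2+\tau y_2$ on $(0,\infty)$, which is a shifted and rescaled Airy function. Normalize it by $\int\psi=1$ and call $\mu$ its eigenvalue. Test \eqref{eq:weak} with $\varphi(y_1)\psi(y_2)$, drop the term $\frac12|\partial_2v|^2$ and use Jensen's inequality. We find that $\int v\psi\,dy_2$ has level $c$ on the line for the discount $\sigma y_1+\mu$. After a translation, Lemma \ref{lem:reduction} gives $c\le\sigma^{2/3}\gamma$.

\emph{Lower bounds.} Let $\beta=2^{-4/3}$ and $v(t)=-\frac16t^3+\beta t^2-4\beta^2t-\frac12$. A computation gives
\[
-v''+\tfrac12v'^2+tv=-\tfrac1{24}t^4-\tfrac32\beta,\qquad v'<0 .
\]
Hence $\gamma\ge\frac32\beta=3\cdot2^{-7/3}$. For $\tau\le0$, the function $v(\sigma y_1+\tau y_2)$ has outer normal derivative $-\tau v'\le0$, so the same bound holds for $\gamma_\partial(\tau)$.

For $\tau>0$, set $t=\sigma y_1+\tau\jp{y_2}$. In $\R^2_+$ we have $t-1\le\rho\le t$, $\sigma\le|\nabla t|\le1$ and $|\Delta t|\le1$, while $\partial_\eta t=0$ on the boundary. Define
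\[
N=8/\sigma^2,\qquad A=e^{N(2N+2)},\qquad P(t)=\log\big(1+e^{-N(t+2N)}\big),\qquad v=AP(t)-1 .
\]
As $P$ is positive and convex,
\[
-\Delta v+\rho v\le I(t):=A\big(-\sigma^2P''+|P'|+tP\big)+1-t .
\]
We claim that $I\le-1$. If $t\le-2N$, then $|P'|\le|t|/2$ and $P\ge\log2$, so $I\le-A(\log2-\frac12)|t|+1+|t|\le-1$. If $t\ge-2N$, put $q=e^{-N(t+2N)}\le1$. Then $P\le q$, $|P'|\le Nq$ and $\sigma^2P''\ge\sigma^2N^2q/4=2Nq$. Since $N\ge3$,
\[
I\le e^{N(2-t)}\big(\max(t,0)-3\big)+1-t .
\]
For $t\le2$ this is at most $-e^{2-t}+1-t\le-2$. For $t\ge2$ it is at most $\max(t-3,0)+1-t\le-1$. This proves the claim. Finally $|\nabla v|\le AN$, so $(AN)^{-2}v$ has level $\frac12(AN)^{-2}$, which is positive and continuous in $\tau\in[0,1)$.
\end{proof}

\section{More general discount factors}\label{sec:general}

We return to \eqref{eq:HJB} and assume \eqref{H}. We write
\[
\eps=\nu^{1/3},\qquad\omega=(\eps^2+r^2)^{1/2},
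\]
and we fix a smooth function $b\ge0$ on $\bar\cO$ which equals the distance to $\partial\cO$ near $\partial\cO$.

To each $x\in\Gamma$ we attach a chart $\Phi_x$, with $\Phi_x(0)=x$ and $D\Phi_x(0)$ orthogonal, and a model $(\Omega_x,\rho_x)$. If $x\in\cO$, the chart is an isometry whose first axis points along $\nabla r(x)$, and
\[
\Omega_x=\R^d,\qquad\rho_x(y)=|\nabla r(x)|\,y_1 .
\]
If $x\in\partial\cO$, the chart is given by normal coordinates, the last of which is the distance to $\partial\cO$. Its first axis points along $\nabla_Tr(x)$, and
\[
\Omega_x=\R^d_+,\qquad\rho_x(y)=|\nabla_Tr(x)|\,y_1-\partial_\eta r(x)\,y_d .
\]
These charts and their inverses can be chosen bounded in $C^3$ on balls of a fixed radius, uniformly in $x$. In both cases,
\begin{equation}\label{eq:taylor}
r(\Phi_x(\eps y))=\eps\rho_x(y)+O(\eps^2|y|^2).
\end{equation}
We set $\Lambda(x):=c(\Omega_x,\rho_x)$. By Lemma \ref{lem:reduction},
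\begin{equation}\label{eq:Lambda}
\Lambda(x)=\begin{cases}
\gamma\,|\nabla r(x)|^{2/3}&\text{if }x\in\Gamma\cap\cO,\\[2pt]
\gamma_\partial\Big(-\dfrac{\partial_\eta r(x)}{|\nabla r(x)|}\Big)|\nabla r(x)|^{2/3}&\text{if }x\in\Gamma\cap\partial\cO .
\end{cases}
\end{equation}
By \eqref{H} and Lemma \ref{lem:constants}, $\Lambda$ lies between two positive constants.

The following function will absorb the quartic error of Lemma \ref{lem:regular}, as well as the errors in the boundary condition.

\begin{lemma}\label{lem:W}
There are $\kappa>0$ and functions $W_\eps\in C^\infty(\bar\cO)$ such that
\[
F_\nu[W_\eps]\le\eps^4-\kappa\omega^4\ \text{ in }\cO,\qquad\partial_\eta W_\eps\le-\kappa\omega^2\ \text{ on }\partial\cO,
\]
and $W_\eps\to-2\kappa r^3$ uniformly as $\eps\to0$.
\end{lemma}

\begin{proof}
Let $W=-r^3+(1+3\|\nabla r\|_\infty)\,\eps\,\omega^2(1-e^{-b/\eps})$. Then $\partial_\eta W\le-\omega^2$ on $\partial\cO$. Since $\eps\le\omega\le C$, we have $|\nabla W|\le C\omega^2$ and $|\Delta W|\le C\omega^2/\eps$. Therefore
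\[
-\nu\Delta W+rW\le-r^4+C\eps\omega^3\le-\omega^4+C\eps\omega^3\le-\tfrac34\omega^4+C\eps^4,
\]
where $C$ changes from one inequality to the next. For $W_\eps=2\kappa W$, we obtain $F_\nu[W_\eps]\le(-\frac32\kappa+C\kappa^2)\omega^4+C\kappa\eps^4$. It suffices to take $\kappa$ small.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $h\in C^\infty(\bar\cO)$ satisfy $\sup_\Gamma(h-\Lambda)<0$. For small $\nu$, equation \eqref{eq:HJB} with $g=-\nu^{4/3}h$ has a subsolution $v_\nu$, and $v_\nu\to-kr^3$ uniformly for some $k>0$.
\end{lemma}

\begin{proof}
Choose $\theta>0$ such that $\tilde h:=h+\theta<\Lambda$ on $\Gamma$. Choose $\mu\in(0,1)$ with $\mu(1+\|\tilde h\|_\infty)\le\theta$. Set $\delta=\mu\kappa/3$, and take $L>0$ with $\delta L^4\ge\|\tilde h\|_\infty$.

For $x\in\Gamma$, the model $(\Omega_x,\rho_x)$ has a subsolution of level $\max(\tilde h(x),0)$. By \eqref{H}, Lemma \ref{lem:regular} applies with $K$ independent of $x$. It gives functions $Z_x$ with a common bound $M$. Define $u_x$ near $x$ by
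\[
u_x(\Phi_x(\eps y))=\eps^3Z_x(y).
\]
For bounded $y$, the $C^2$ bound and \eqref{eq:taylor} give $F_\nu[u_x]=\eps^4G[Z_x]+O(\eps^5)$ and $\eps^4\jp{\rho_x}^4=\omega^4+O(\eps^5)$, uniformly in $x$. Consequently, for any fixed $R'$ and all small $\eps$, the function $u=u_x$ satisfies
\begin{equation}\label{eq:local}
F_\nu[u]\le-\eps^4\tilde h+2\delta\omega^4,\qquad|u|\le M\eps^3,\qquad|\nabla u|\le2M\eps^2
\end{equation}
in $\bar\cO\cap B(x,R'\eps)$. If $x\in\partial\cO$, we also have $\partial_\eta u_x=0$ on $\partial\cO$ in this ball. The function $u=0$ satisfies \eqref{eq:local} wherever $|r|\ge L\eps$.

Let $R\ge1$. Take a smooth partition of unity $(\chi_i)$ on $\R^d$, whose supports have diameter at most $R\eps$ and overlap at most $C(d)$ times, with $|D^l\chi_i|\le C(R\eps)^{-l}$ for $l=1,2$. Let $K_i=\bar\cO\cap\operatorname{supp}\chi_i$. If $|r|\ge L\eps$ on $K_i$, we put $u_i=0$. Otherwise, $|r|\le C(L+R)\eps$ on $K_i$. For small $\eps$, assumption \eqref{H} then provides $x_i\in\Gamma$ such that $K_i\subset B(x_i,C(L+R)\eps)$. If $K_i$ meets $\partial\cO$, we can and do take $x_i\in\Gamma\cap\partial\cO$, because $0$ is a regular value of $r|_{\partial\cO}$. We put $u_i=u_{x_i}$. In all cases, for small $\eps$, the function $u_i$ satisfies \eqref{eq:local} on $K_i$, and $\partial_\eta u_i=0$ on $K_i\cap\partial\cO$.

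Let $\tilde u=\sum_i\chi_iu_i$. With constants independent of $R$, we have
\[
\nabla\tilde u=\sum_i\chi_i\nabla u_i+O(M\eps^2/R),\qquad\nu\Delta\tilde u=\sum_i\chi_i\,\nu\Delta u_i+O(M\eps^4/R).
\]
By convexity of the square,
\[
F_\nu[\tilde u]\le\sum_i\chi_iF_\nu[u_i]+CM^2\eps^4/R,\qquad\partial_\eta\tilde u\le CM\eps^2/R .
\]
We fix $R$ so that $CM^2/R\le\delta$, and only then take $\eps$ small. We get $F_\nu[\tilde u]\le-\eps^4\tilde h+3\delta\omega^4$ and $\partial_\eta\tilde u\le\delta\omega^2$.

Finally, let $v_\nu=(1-\mu)\tilde u+\mu W_\eps$. Since $3\delta=\mu\kappa$, Lemma \ref{lem:W} and the convexity of $F_\nu$ give $\partial_\eta v_\nu\le0$ and
\[
F_\nu[v_\nu]\le-(1-\mu)\eps^4\tilde h+\mu\eps^4\le-\eps^4h .
\]
As $|\tilde u|\le M\eps^3$, we have $v_\nu\to-2\mu\kappa r^3$.
\end{proof}

To describe the limit of the value, let $r^-=\max(-r,0)$ and
\[
d_r(x):=\inf\Big\{\int_0^1\sqrt{r^-(\xi)}\,|\dot\xi|\,dt:\ \xi\in\mathrm{Lip}([0,1];\bar\cO),\ \xi(0)=x,\ r(\xi(1))\ge0\Big\}.
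\]
This function is Lipschitz continuous, and it is positive exactly where $r<0$.

\begin{theorem}\label{thm:local}
Assume that $r$ takes both signs and satisfies \eqref{H}. Let $h\in C^\infty(\bar\cO)$ and $g_\nu=-\nu^{4/3}h$, and let $\Lambda$ be given by \eqref{eq:Lambda}.
\begin{enumerate}
\item If $h(x)>\Lambda(x)$ for some $x\in\Gamma$, then for all small $\nu$, equation \eqref{eq:HJB} with $g=g_\nu$ has no subsolution and $V_\nu[g_\nu]\equiv-\infty$.
\item If $\sup_\Gamma(h-\Lambda)<0$, then for all small $\nu$, $V_\nu[g_\nu]$ is the maximal solution of \eqref{eq:HJB} with $g=g_\nu$. Moreover, $V_\nu[g_\nu]\to\frac12d_r^2$ uniformly on $\bar\cO$ as $\nu\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Suppose that there are subsolutions $u_j$ along a sequence $\nu_j=\eps_j^3\to0$. For every Lipschitz $\varphi\ge0$,
\[
\int_\cO\nu_j\nabla u_j\cdot\nabla\varphi+\Big(\frac12|\nabla u_j|^2+ru_j+\eps_j^4h\Big)\varphi\le0 .
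\]
Set $v_j(y)=\eps_j^{-3}u_j(\Phi_x(\eps_jy))$ and $J=|\det D\Phi_x|$. Changing variables, we obtain the inequality of Lemma \ref{lem:compact} with
\[
A_j=J\,(D\Phi_x^TD\Phi_x)^{-1},\qquad\rho_j=\eps_j^{-1}J\,r\circ\Phi_x,\qquad c_j=J\,h\circ\Phi_x,
\]
all evaluated at $\eps_jy$. These converge locally uniformly to $\mathrm{Id}$, $\rho_x$ and $h(x)$. Hence $h(x)\le c(\Omega_x,\rho_x)=\Lambda(x)$, a contradiction. Lemma \ref{lem:value} gives the statement on the value.

(2) By Lemmas \ref{lem:value} and \ref{lem:glue}, $u_\nu:=V_\nu[g_\nu]$ is the maximal solution, and $u_\nu\ge-kr^3-o(1)$. For $\chi\in C_c^\infty(\cO)$, multiplying the equation by $\chi^2$ gives
\begin{equation}\label{eq:ru}
\int_\cO ru_\nu\chi^2\le\int_\cO g_\nu\chi^2+2\nu^2\int_\cO|\nabla\chi|^2 .
\end{equation}
Taking $\chi$ supported in $\{r>0\}$, we see that $\min u_\nu$ is bounded from above. By Lemma \ref{lem:grad}, $(u_\nu)$ is bounded in $C^1$. Let $u$ be its uniform limit along a sequence $\nu\to0$. We have to show that $u=\frac12d_r^2$.

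We know that $u\ge-kr^3$, so $u>0$ on $\{r<0\}$. By \eqref{eq:ru}, $u\le0$ on $\{r>0\}$, hence on its closure, which is $\{r\ge0\}$ by \eqref{H}. At a minimum point of $u_\nu$ we have $\nabla u_\nu=0$ and $\Delta u_\nu\ge0$, even on the boundary, and thus $ru_\nu\ge g_\nu$. It follows that $ru\ge0$ at some minimum point of $u$. If $u$ were negative there, we would have $r\le0$ there, contradicting $u\ge-kr^3$. So $u\ge0$, and $u=0$ on $\{r\ge0\}$.

Let $S=\sqrt{2u}$. By the stability of viscosity solutions \cite{cil}, $S$ solves $|\nabla S|=\sqrt{r^-}$ in $\{r<0\}$, with the Neumann condition in the viscosity sense. In particular, if a smooth function $\varphi$ touches $S$ from below at a point $y$ with $r(y)<0$, and if either $y\in\cO$ or $\partial_\eta\varphi(y)<0$, then $|\nabla\varphi(y)|\ge\sqrt{r^-(y)}$. Integrating the bound $|\nabla S|\le\sqrt{r^-}$ along paths gives $S\le d_r$.

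The reverse inequality follows from the usual doubling of variables. Suppose that $\max(\theta d_r-S)>0$ for some $\theta\in(0,1)$. Let $(x,y)$ maximize
\[
\theta d_r(x)-S(y)-\frac{|x-y|^2}{2\alpha}+\delta b(x)+\delta b(y)
\]
over $\bar\cO\times\bar\cO$. Then $|x-y|\le C\alpha$. For small $\alpha$ and $\delta$, both points lie in a fixed compact subset of $\{r<0\}$. Let $q=(x-y)/\alpha$ and take $\alpha\ll\delta$. If $y\in\partial\cO$, then $(q+\delta\nabla b(y))\cdot\eta(y)\le C\alpha-\delta<0$. So in all cases
\[
|q+\delta\nabla b(y)|\ge\sqrt{r^-(y)} .
\]
Likewise, if $x\in\partial\cO$, the vector $-(q-\delta\nabla b(x))$ points strictly inward. In all cases we may thus move $x$ in this direction, and the definition of $d_r$ gives
\[
|q-\delta\nabla b(x)|\le\theta\sqrt{r^-(x)} .
\]
Letting $\alpha\to0$ and then $\delta\to0$ contradicts $\theta<1$. Hence $S=d_r$.
\end{proof}

We conclude with the behavior of the threshold for constant fees.

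\begin{theorem}\label{thm:law}
Assume that $r$ takes both signs and satisfies \eqref{H}. Then
\[
\lim_{\nu\to0}\nu^{-4/3}c_\nu=\inf_\Gamma\Lambda\in(0,\infty).
\]
If $\Gamma\subset\cO$, this limit equals $\gamma\min_\Gamma|\nabla r|^{2/3}$. The constant \eqref{eq:cbll} satisfies $\underline c_\nu\le Ce^{-k/\sqrt\nu}$ for some $C,k>0$ and all small $\nu$.
\end{theorem}

\begin{proof}
The limit follows from Theorem \ref{thm:local} with constant $h$. For the last statement, normalize $v_1$ by $\max v_1=1$, which does not change \eqref{eq:cbll}. Take a ball $B(x_0,\ell)\subset\cO$ on which $r\ge k_0^2$, with $k_0>0$. In this ball $-\nu\Delta v_1+k_0^2v_1\le0$, so the maximum principle gives
\[
v_1(x)\le\frac{\sum_{i}\cosh\big(k_0(x-x_0)_i/\sqrt\nu\big)}{\cosh\big(k_0\ell/\sqrt{d\nu}\big)} .
\]
Thus $v_1(x_0)\le Ce^{-k/\sqrt\nu}$. If the minimum in \eqref{eq:cbll} is positive for some $t$, then $|\nabla\sqrt{v_1}|^2\le|\lambda_1|/(2t)\le\|r\|_\infty/(2t)$. For small $\nu$ the oscillation of $\sqrt{v_1}$ is at least $\frac12$, which forces $t\le C$. Evaluating \eqref{eq:cbll} at $x_0$ gives $\underline c_\nu\le C\|r\|_\infty v_1(x_0)$.
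\end{proof}

\begin{remark}
In the normalization $\nu=1$ of \cite{bll2}, the result concerns strong discounts. The substitution $u=\nu\tilde u$ shows that the threshold for the discount $\lambda r$ is $\lambda^2c_{1/\lambda}$, which is equivalent to $\lambda^{2/3}\inf_\Gamma\Lambda$ as $\lambda\to\infty$.
\end{remark}

\begin{remark}
The boundary can lower the threshold. Let $\cO$ be the unit ball of $\R^d$, $d\ge2$, and $r=x_1+\tau$ with $0<\tau<1$. Then $|\nabla r|\equiv1$, but the limit in Theorem \ref{thm:law} is $\gamma_\partial(\tau)\le(1-\tau^2)^{1/3}\gamma<\gamma$.
\end{remark}

\begin{remark}
Without \eqref{H}, the upper bound $c_\nu=O(\nu^{4/3})$ persists, but the order can be smaller. Indeed, by connectedness, for small $s$ there is a cube $x+[-s,s]^d\subset\cO$ with $(r*m_s)(x)=0$. Let $\ell$ be the supremum of $|\nabla r|$ on this cube. The computation leading to \eqref{eq:moll}, followed by Young's inequality, gives $c_\nu\le C(\nu/s+\ell s^2)^2$, and we take $s=\nu^{1/3}$. If $0\in\cO$ and $r=x_1^3$ near $0$, the choice $x=0$, $s=\nu^{1/5}$ gives $c_\nu=O(\nu^{8/5})$.
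\end{remark}

\end{document}
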